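# The limits of Sturm's oscillation theorem for Caputo diffusion equations and the switching surfaces of their bang-bang controls

Claude

*Autonomous unpublished manuscript*

**Abstract:** The maximum principle of Oh and Moon gives a bang-bang law for optimal controls of Caputo diffusion equations. We ask whether it can be improved to a bound on the number of switching surfaces, such as Sturm's theorem provides for the heat equation. We work on an interval with Dirichlet conditions and a smooth nonnegative potential, which covers radial problems in a ball of $\mathbb R^3$.

For the homogeneous equation of order $\alpha\in(0,1)$ the answer is complete. Data with one sign change give solutions with at most one sign change at all times if and only if $\alpha\le\alpha_*=0.7716\ldots$, the log-concavity threshold of Ferreira and Simon. For $\alpha>\alpha_*$, such data can produce infinitely many sign changes at any prescribed sufficiently large time. For every $\alpha$, data with two sign changes can do so at any prescribed positive time.

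For the adjoint state of a linear Riemann–Liouville running cost of order $\beta\ge1$, one sign change of the weight produces at most one, while two can produce infinitely many. For a linear terminal cost, three can produce infinitely many, and two can at suitable times if $\alpha>1/2$.

## 1. Introduction

Let $O$ be the unit ball of $\mathbb R^3$, $\Delta$ the Dirichlet Laplacian on $L^2(O)$, and $\alpha\in(0,1)$. Consider the Caputo diffusion equation

$$
{}^{\mathrm C}\mathrm D^\alpha_{0+}[X](t)-\Delta X(t)=v(t),\quad t\in(0,T],\qquad |v(t,w)|\le1. \tag{1.1}
$$

The initial state is also optimized, under the endpoint constraint

$$
X(0)\in\mathsf F_0=\{X_0\in L^2(O):|X_0|\le1\text{ a.e.}\}. \tag{1.2}
$$

Fix a radial weight $\tilde g\ne0$ in $L^2(O)$. Let $I^\beta_{0+}$ be the Riemann–Liouville (RL) integral, with $I^0_{0+}$ the identity. The problem is

$$
\textbf{(P)}\qquad\text{minimize }\ J=-I^\beta_{0+}\big[\langle\tilde g,X(\cdot)\rangle\big](T)\ \text{ subject to (1.1) and (1.2).}
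$$

We take either $\beta\ge1$, which gives an RL running cost, or $\beta=0$, which gives a terminal cost.

Problems of this type, with $1/2<\alpha<1$, are the subject of Oh and Moon [10]. Their Proposition 4.1 expresses the optimal control as the sign of a switching function, but does not describe the set where that sign changes. For **(P)**, the adjoint state and the multiplier of the initial constraint are

$$
P(t)=(T-t)^{\alpha+\beta-1}E_{\alpha,\alpha+\beta}\big((T-t)^\alpha\Delta\big)\tilde g,\qquad
\varphi=T^\beta E_{\alpha,1+\beta}(T^\alpha\Delta)\tilde g, \tag{1.3}
$$

where $E_{\alpha,b}$ is the Mittag-Leffler function. The optimal choices are $v=\operatorname{sign}P$ and $X(0)=\operatorname{sign}\varphi$.

If $\alpha=1$ and $\beta=0$, both functions in (1.3) have the form $e^{s\Delta}\tilde g$. Sturm's theorem [13], for which see also [1, 7], then shows that a weight with $n$ radial sign changes produces at most $n$ switching spheres. We study how much of this conclusion can be added to the fractional maximum principle.

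The case $n=0$ is the known positivity of fractional diffusion; see [9]. On the whole line with constant coefficients, the solution operator is a convolution. There, Schoenberg's characterization of Pólya frequency functions [7] rules out the full Sturm property, while the log-concavity results of Ferreira and Simon [4] imply that one sign change is preserved. These convolution arguments do not apply on a bounded interval, and they do not show how large the failure is. Simon [12] determined the total positivity of stable semigroups in space-time, whereas our question concerns two space variables. We know of no earlier result for $n\ge1$ on an interval.

The contributions are the following.

(a) For the homogeneous Caputo equation, we find the largest number of sign changes that data with $n$ sign changes can produce, for every $n$ and every $\alpha\in(0,1)$ (Corollary 3.3).

(b) Our counterexamples can be made to match any prescribed smooth profile, compatible with the boundary conditions, on a subinterval (Theorem 3.2).

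(c) For **(P)** with $\beta\ge1$, a weight with one sign change gives an optimal control with at most one switching sphere, and no bound holds for weights with two. We also treat $\beta=0$, where some cases remain open (Proposition 4.1 and Section 6).

The methods relate to earlier work as follows.

(i) The upper bound rests on showing that a log-concave time average of a one-dimensional heat semigroup preserves one sign change. We use the Karlin–McGregor positivity [8] and a one-dimensional case of Fomin's identity [5]. The log-concavity of the relevant densities, and the constant $\alpha_*$, are due to Ferreira and Simon [4].

(ii) The counterexamples use the finite smoothing of fractional diffusion, familiar from the backward problem [11]. They resemble the local density theorems for nonlocal operators in [2, 3]. Here the profile is matched exactly, and the difficulty is to restrict the sign pattern of the data.

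Section 2 fixes the notation, and Section 3 states the main results. Section 4 applies them to **(P)**. The proofs are in Section 5, and Section 6 lists open problems. Appendix A proves three inequalities for the Gamma function.

## 2. Notation and problem statement

### 2.1. Notation

Fix $q\in C^\infty([0,1])$ with $q\ge0$. On $\mathsf X=L^2(0,1)$ let

$$
Au=-u''+qu,\qquad D(A)=H^2(0,1)\cap H^1_0(0,1),\qquad \mathcal T_r=e^{-rA}.
$$

The space $D(A)$ embeds continuously in $C^1([0,1])$. The space $\mathcal D=\bigcap_jD(A^j)$ consists of the smooth functions $u$ such that every $A^ju$, $j\ge0$, vanishes at both endpoints.

Let $\lambda_n>0$ be the eigenvalues of $A$ and $e_n$ orthonormal eigenfunctions, with $e_1>0$. Then $e_n'(0)\neq0$, and the classical Sturm–Liouville asymptotics give

$$
\lambda_n\sim\pi^2n^2,\qquad e_n'(0)^2\sim2\pi^2n^2. \tag{2.1}
$$

Let $\theta$ solve $-\theta''+q\theta=0$ with $\theta(0)=1$ and $\theta(1)=0$. It is positive on $[0,1)$, and integration by parts gives

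$$
u'(0)=\langle Au,\theta\rangle\quad(u\in D(A)),\qquad \langle\theta,e_n\rangle=e_n'(0)/\lambda_n\ne0. \tag{2.2}
$$

For $0<\alpha<1$ and $b\ge\alpha$, write $f(\mu)=E_{\alpha,b}(-\mu)$. We use two standard facts [4, 6]. First,

$$
f(\mu)=\int_0^\infty e^{-\mu r}W_b(r)\,dr,\qquad W_b(r)=\sum_{j\ge0}\frac{(-r)^j}{j!\,\Gamma(b-\alpha-j\alpha)}, \tag{2.3}
$$

where $W_b$ is nonnegative and integrable on $(0,\infty)$. In particular $f>0$ on $[0,\infty)$. Second, as $\mu\to\infty$, uniformly in a sector around the positive axis,

$$
f(\mu)\sim\sum_{j\ge1}\frac{(-1)^{j-1}}{\Gamma(b-j\alpha)}\,\mu^{-j}. \tag{2.4}
$$

Set $k=1$ if $b>\alpha$, and $k=2$ if $b=\alpha$. The first nonzero term of (2.4) is a positive multiple of $\mu^{-k}$. Hence there are a polynomial $\Pi(\mu)=\sum_{j=0}^kp_j\mu^j$ with $p_k>0$ and a number $\kappa$ such that

$$
\frac1{f(\mu)}=\Pi(\mu)+\frac\kappa\mu+O(\mu^{-2}),\qquad
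\Xi(\mu):=1-\Pi(\mu)f(\mu)=\frac{\kappa}{p_k}\mu^{-k-1}+O(\mu^{-k-2}). \tag{2.5}
$$

Let $\alpha_*=0.771667\ldots$ be the unique root in $(2/3,1)$ of

$$
\frac1{\Gamma(1-2\alpha)^2}=\frac1{\Gamma(1-\alpha)\Gamma(1-3\alpha)}. \tag{2.6}
$$

**Lemma 2.1** (Ferreira and Simon [4]). *The function $W_b$ is log-concave on $(0,\infty)$ if $b\ge2\alpha$. The function $W_1$ is log-concave there if and only if $\alpha\le\alpha_*$.*

In the notation of [4], $W_b(r)=\phi(-\alpha,b-\alpha,-r)$. The series in (2.3) gives $W_\alpha(r)=\alpha rW_1(r)$, so $W_\alpha$ is also log-concave for $\alpha\le\alpha_*$.

### 2.2. Problem statement

Let $S(g)$ be the number of sign changes of $g$. This is the least $n$ such that $(0,1)$ can be divided into $n+1$ intervals, on each of which $g\ge0$ a.e. or $g\le0$ a.e. If there is no such $n$, then $S(g)=\infty$. For $t>0$ put

$$
\mathcal E_b(t)=E_{\alpha,b}(-t^\alpha A).
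$$

Thus $u(t)=\mathcal E_1(t)g$ solves ${}^{\mathrm C}\mathrm D^\alpha_{0+}u+Au=0$ with $u(0)=g$. By (2.3) and (2.4), $\mathcal E_b(t)$ is an isomorphism from $D(A^j)$ onto $D(A^{j+k})$ for every $j\ge0$, and so a bijection of $\mathcal D$.

The problem is to bound $S(\mathcal E_b(t)g)$ in terms of $S(g)$. The following property excludes any bound.

**Definition 1.** Let $0<a<1$. The operator $\mathcal E_b(t)$ is *$n$-universal on $[0,a]$* if, for every $\psi\in\mathcal D$, there is $g\in\mathcal D$ with

$$
S(g)\le n,\qquad \mathcal E_b(t)g=\psi\ \text{ on }[0,a].
$$

Choosing $\psi\in C_c^\infty(0,a)$ with infinitely many sign changes then gives $S(\mathcal E_b(t)g)=\infty$.

## 3. Statement of main results

All results in this section hold for every potential $q$ as in Section 2.1, and $0<\alpha<1$ throughout.

**Theorem 3.1.** *Suppose that $b\ge2\alpha$, or that $b\in\{\alpha,1\}$ and $\alpha\le\alpha_*$. If $g\in\mathsf X$ and $S(g)\le1$, then $S(\mathcal E_b(t)g)\le1$ for all $t>0$.*

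**Theorem 3.2.**

*(i) For every $t>0$ and $b\ge\alpha$, there is $a\in(0,1)$ such that $\mathcal E_b(t)$ is $2$-universal on $[0,a]$ if $b>\alpha$, and $3$-universal on $[0,a]$ if $b=\alpha$.*

*(ii) Let $\alpha>\alpha_*$, and let $a\in(0,1)$ be arbitrary. Then $\mathcal E_1(t)$ is $1$-universal on $[0,a]$ for all sufficiently large $t$.*

*(iii) The operator $\mathcal E_\alpha(t)$ is $2$-universal on some interval $[0,a]$, depending on $t$, in each of the following cases:*

- *$1/2<\alpha\le4/5$ and $t$ is sufficiently large;*
- *$4/5\le\alpha<1$ and $t$ is sufficiently small.*

By (2.3), $\mathcal E_1(t)$ preserves positivity. The two theorems therefore settle the question for the state equation.

**Corollary 3.3.** *For every integer $n\ge0$,*

$$
\sup\{S(\mathcal E_1(t)g):t>0,\ g\in\mathsf X,\ S(g)\le n\}=
\begin{cases}
0,&n=0,\\
1,&n=1\text{ and }\alpha\le\alpha_*,\\
\infty,&\text{otherwise.}
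\end{cases}
$$

*In the last case, the value $\infty$ is attained by a smooth $g$.*

**Remark 3.1.** For $\alpha=1$, the supremum in Corollary 3.3 equals $n$. The counterexamples for $b=1$ and $b=\alpha$ are thus caused by the fractional derivative. The failure for running costs also occurs classically: the proof of Theorem 3.2(i) adapts to $f(\mu)=(1-e^{-\mu})/\mu$, which corresponds to $\alpha=\beta=1$.

## 4. An example: switching spheres for the fractional diffusion PDE

Take $q=0$. Up to a constant factor, the map $g\mapsto\tilde g(w)=g(|w|)/|w|$ is an isometry of $\mathsf X$ onto the radial functions in $L^2(O)$. It carries $A$ to $-\Delta$ and $\mathcal D$ into $C^\infty(\overline O)$. We write $S(\tilde g)=S(g)$. For a radial bang-bang function, this is the number of switching spheres.

Solutions of (1.1) are understood in the mild sense:

$$
X(t)=E_{\alpha,1}(t^\alpha\Delta)X(0)+\int_0^t(t-s)^{\alpha-1}E_{\alpha,\alpha}\big((t-s)^\alpha\Delta\big)v(s)\,ds.
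$$

**Proposition 4.1.** *Let $0<\alpha<1$, $T>0$ and $\beta\in\{0\}\cup[1,\infty)$. The optimal control of **(P)** is unique up to null sets and equals $\bar v=\operatorname{sign}P$. Moreover:*

*(i) Suppose that $\beta\ge1$ or $\alpha\le\alpha_*$. If $S(\tilde g)\le1$, then $S(\bar v(t))\le1$ for all $t<T$, and some optimal initial state is bang-bang with at most one switching sphere.*

*(ii) There is a smooth weight with $S(\tilde g)\le2$ for which every optimal initial state takes the values $1$ and $-1$ alternately on infinitely many concentric shells. If $\beta=0$, $\alpha>\alpha_*$ and $T$ is sufficiently large, one can take $S(\tilde g)=1$.*

*(iii) For each $t_0\in[0,T)$, there is a smooth weight for which $S(\bar v(t))\to\infty$ as $t\to t_0$. One can take $S(\tilde g)\le2$ if $\beta\ge1$, and $S(\tilde g)\le3$ if $\beta=0$. For $\beta=0$, two sign changes suffice when $\alpha$ and the time $T-t_0$ are as in Theorem 3.2(iii).*

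*Proof.* The RL integral of order $\beta$ sends $t^{b-1}E_{\alpha,b}(-\lambda t^\alpha)$ to $t^{b+\beta-1}E_{\alpha,b+\beta}(-\lambda t^\alpha)$. Hence, with the notation (1.3),

$$
-J=\langle\varphi,X(0)\rangle+\int_0^T\langle P(t),v(t)\rangle\,dt.
$$

An admissible pair is therefore optimal exactly when $X(0)=\operatorname{sign}\varphi$ a.e. on $\{\varphi\ne0\}$ and $v=\operatorname{sign}P$ a.e. on $\{P\ne0\}$.

By (2.4), the map $s\mapsto\mathcal E_b(s)g$ is real analytic from $(0,\infty)$ into $D(A)$. Suppose that it vanishes at a point $x$ for all $s$. The Laplace transform of $s^{b-1}\mathcal E_b(s)g$ is $z^{\alpha-b}(z^\alpha+A)^{-1}g$. So the meromorphic function $\lambda\mapsto((\lambda+A)^{-1}g)(x)$ vanishes, as do its residues $\langle g,e_n\rangle e_n(x)$. Since $g\ne0$, this happens for only finitely many $x$. By Fubini's theorem, $\{P=0\}$ is a null set, which proves uniqueness.

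Statement (i) follows from Theorem 3.1 with $b=\alpha+\beta$ and $b=1+\beta$. Statement (ii) follows from Theorem 3.2(i)–(ii) with $b=1+\beta$.

For (iii), Theorem 3.2 provides a weight with $S(P(t_0))=\infty$. Any finite set of strict sign alternations of $P(t_0)$ persists for $t$ near $t_0$, by continuity. $\square$

**Remark 4.1.** For $\beta=0$, add the terminal moment constraint $\langle\tilde g,X(T)\rangle=-\min J$, which is of the kind used in [10, Section 4]. The feasible pairs are then exactly the optimal pairs above. Proposition 4.1 thus also holds for this problem with two endpoint constraints, whatever its cost.

## 5. Proofs of Theorems 3.1 and 3.2

Throughout, $\tau=t^\alpha$ and $\mathcal E=\mathcal E_b(t)=f(\tau A)$. There are six steps.

- **Step 1.** We find two families of operators that preserve a cone of antisymmetric functions.
- **Step 2.** Log-concavity expresses $\mathcal E\otimes\mathcal E$ through these families, which proves Theorem 3.1.
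- **Step 3.** We reduce universality to $k+1$ linear conditions on the data.
- **Step 4.** We meet these conditions with at most $k+1$ sign changes, which proves Theorem 3.2(i).
- **Steps 5 and 6.** We save one sign change in the cases of Theorem 3.2(ii) and (iii).

### 5.1. An invariant cone

Let $\Sigma=\{(x_1,x_2):0<x_1<x_2<1\}$. Let $\mathcal K$ be the cone of antisymmetric functions in $L^2((0,1)^2)$ that are nonnegative on $\Sigma$. An antisymmetric $\Phi$ belongs to $\mathcal K$ if and only if $\langle\Phi,\Psi\rangle\ge0$ for all $\Psi\in\mathcal K$.

**Lemma 5.1.** *For $r,s\ge0$, the cone $\mathcal K$ is invariant under $\mathcal T_r\otimes\mathcal T_r$ and under*

$$
H_s=\int_0^s\mathcal T_\sigma\otimes\mathcal T_{s-\sigma}\,d\sigma.
$$

*Proof.* Both operators commute with the exchange of variables, so they preserve antisymmetry.

For $\Phi\in\mathcal K$, the function $(\mathcal T_r\otimes\mathcal T_r)\Phi$ solves the heat equation with potential $q(x_1)+q(x_2)$ and vanishes on $\partial\Sigma$. The weak maximum principle on $\Sigma$ gives the first claim. This is the two-particle case of [8].

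For the second claim, let $G_z$ be the kernel of $(z+A)^{-1}$, $z>0$. For $\Phi,\Psi\in\mathcal K$,

$$
\int_0^\infty e^{-zs}\langle H_s\Phi,\Psi\rangle\,ds
=2\int_\Sigma\int_\Sigma D_z(x,y)\,\Phi(y)\Psi(x)\,dy\,dx, \tag{5.1}
$$

where

$$
D_z(x,y)=G_z(x_1,y_1)G_z(x_2,y_2)-G_z(x_1,y_2)G_z(x_2,y_1).
$$

We show that $D_z$ is completely monotone in $z$. By symmetry we may assume $y_1\le x_1$. As a function of $x_2\in[x_1,1]$, $D_z$ vanishes at both endpoints and satisfies

$$
(-\partial^2+q+z)D_z=G_z(x_1,y_1)\,\delta_{y_2}\quad\text{in }(x_1,1).
$$

Hence $D_z=0$ if $y_2\le x_1$. Otherwise

$$
D_z=G_z(x_1,y_1)\,G_z^{(x_1,1)}(x_2,y_2),
$$

where the last factor is the Dirichlet Green function of $(x_1,1)$. This is Fomin's identity [5] in the present setting. Each factor is the Laplace transform of a nonnegative heat kernel, so $D_z$ is completely monotone.

Consequently (5.1) is completely monotone in $z$. By Bernstein's theorem and uniqueness of Laplace transforms, the continuous function $s\mapsto\langle H_s\Phi,\Psi\rangle$ is nonnegative. $\square$

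### 5.2. Proof of Theorem 3.1

By (2.3) and Lemma 2.1, $\mathcal E=\int_0^\infty M(r)\mathcal T_r\,dr$, where $M(r)=\tau^{-1}W_b(r/\tau)$ is log-concave. For $\Phi,\Psi\in\mathcal K$,

$$
\langle(\mathcal E\otimes\mathcal E)\Phi,\Psi\rangle
=\int_0^\infty\!\int_0^sM(\sigma)M(s-\sigma)\,\langle(\mathcal T_\sigma\otimes\mathcal T_{s-\sigma})\Phi,\Psi\rangle\,d\sigma\,ds.
$$

For fixed $s$, the function $\sigma\mapsto M(\sigma)M(s-\sigma)$ is log-concave and symmetric about $s/2$. Up to endpoints, its nonempty superlevel sets are therefore intervals $(r,s-r)$. For each such interval,

$$
\int_r^{s-r}\mathcal T_\sigma\otimes\mathcal T_{s-\sigma}\,d\sigma=(\mathcal T_r\otimes\mathcal T_r)H_{s-2r}.
$$

The layer-cake formula and Lemma 5.1 show that the inner integral is nonnegative. Thus $\mathcal E\otimes\mathcal E$ preserves $\mathcal K$.

If $g$ has one sign, so does $\mathcal Eg$. Otherwise, after replacing $g$ by $-g$ if necessary, $g\le0$ on $(0,x_0)$ and $g\ge0$ on $(x_0,1)$. Let $h$ be the indicator of $(x_0-\epsilon,x_0+\epsilon)$ and put $g_\epsilon=(1-h)g$. Then $h\otimes g_\epsilon-g_\epsilon\otimes h\in\mathcal K$, and hence

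$$
\mathcal Eh(x_1)\,\mathcal Eg_\epsilon(x_2)\ge\mathcal Eg_\epsilon(x_1)\,\mathcal Eh(x_2)\qquad(x_1<x_2).
$$

The heat kernel is positive, so $\mathcal Eh>0$ on $(0,1)$. It follows that there are no $x_1<x_2$ with $\mathcal Eg_\epsilon(x_1)>0>\mathcal Eg_\epsilon(x_2)$. Since $\mathcal Eg_\epsilon\to\mathcal Eg$ uniformly as $\epsilon\to0$, the same holds for $\mathcal Eg$. Therefore $S(\mathcal Eg)\le1$. $\square$

### 5.3. Reduction to finitely many conditions

Let $\mathcal N_n$ be the set of $g\in\mathcal D$ whose zeros in $[0,1]$ are all simple, with at most $n$ of them in $(0,1)$. This set is open in $\mathcal D$ for the $C^1$ norm. Define $\ell=(\ell_0,\dots,\ell_k):\mathcal D\to\mathbb R^{k+1}$ by

$$
\ell_j(g)=(A^j\mathcal Eg)'(0)\quad(j<k),\qquad \ell_k(g)=\big(\Pi(\tau A)\mathcal Eg\big)'(0).
$$

**Lemma 5.2.**

*(a) If $g_1\in\mathcal N_n$ and $\mathcal Eg_1=0$ on $[0,a]$, then $\mathcal E$ is $n$-universal on $[0,a]$.*

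*(b) If $g_0\in\mathcal N_n$ and $\ell(g_0)=0$, then $\mathcal E$ is $n$-universal on some interval $[0,a]$.*

*Proof.* (a) Given $\psi\in\mathcal D$, take $g=Lg_1+\mathcal E^{-1}\psi$. Then $\mathcal Eg=\psi$ on $[0,a]$, and $g/L\in\mathcal N_n$ for large $L$.

(b) Put $u_0=\mathcal Eg_0\in\mathcal D$. Then $(A^ju_0)(0)=0$ for all $j$. Since $\Pi$ has degree $k$, we also have $(A^ju_0)'(0)=0$ for $j\le k$. By induction, $u_0^{(i)}(0)=0$ for $i\le2k+2$.

Choose a smooth $\chi\ge0$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Put $\chi_\epsilon(x)=\chi(x/\epsilon)$. For small $\epsilon$, the function $\chi_\epsilon u_0$ belongs to $\mathcal D$ and has $C^{2k+2}$ norm $O(\epsilon)$. It therefore tends to zero in $D(A^{k+1})$.

Hence $\mathcal E^{-1}(\chi_\epsilon u_0)\to0$ in $D(A)$, and so in $C^1$. For small $\epsilon$, the function $g_1=g_0-\mathcal E^{-1}(\chi_\epsilon u_0)$ lies in $\mathcal N_n$, and $\mathcal Eg_1=0$ on $[0,\epsilon]$. Now apply (a). $\square$

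To represent $\ell$, put

$$
\eta_j=A^{j+1}\mathcal E\theta\quad(j<k),\qquad \zeta=A\,\Xi(\tau A)\theta,\qquad \eta_k=-\zeta.
$$

With $c=1/(p_k\tau^k)>0$, the expansions (2.4) and (2.5) give

$$
\eta_{k-1}\in c\theta+D(A),\qquad\zeta\in D(A^k),\qquad\eta_0\in D(A)\ \text{ if }k=2. \tag{5.2}
$$

In particular, $\boldsymbol\eta=(\eta_0,\dots,\eta_k)$ is continuous on $[0,1]$. From (2.2) and the identity $\Pi(\tau A)\mathcal E=I-\Xi(\tau A)$ we obtain

$$
\ell(g)=\int_0^1g(x)\boldsymbol\eta(x)\,dx+g'(0)\,\mathbf d,\qquad\mathbf d=(0,\dots,0,1). \tag{5.3}
$$

### 5.4. Proof of Theorem 3.2(i)

**Lemma 5.3.** *The functions $\eta_0,\dots,\eta_k$ are linearly independent.*

*Proof.* Suppose that $\sum_j\nu_j\eta_j=0$ with $\nu\ne0$. Pairing with $e_n$ and using (2.2) gives $R(\lambda_n)f(\tau\lambda_n)=\nu_k$ for all $n$, where

$$
R(\lambda)=\sum_{j<k}\nu_j\lambda^j+\nu_k\Pi(\tau\lambda)
$$

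is a nonzero polynomial. So $f$ agrees with a rational function along a sequence tending to infinity. The coefficients of (2.4) are then the Laurent coefficients of that function at infinity, and they grow at most geometrically.

On the other hand,

$$
\frac1{|\Gamma(b-j\alpha)|}=\frac{|\sin\pi(b-j\alpha)|}{\pi}\,\Gamma(1-b+j\alpha)
$$

for large $j$. Of any two consecutive indices $j$, at least one has $|\sin\pi(b-j\alpha)|\ge\frac12\sin\pi\alpha$. The coefficients thus grow faster than geometrically along a subsequence, a contradiction. $\square$

**Lemma 5.4.** *Let $0<y_0<\dots<y_k<1$ be such that the vectors $\boldsymbol\eta(y_i)$ form a basis of $\mathbb R^{k+1}$. Define $m_0,\dots,m_k$ by*

$$
\mathbf d+\sum_{i=0}^km_i\boldsymbol\eta(y_i)=0. \tag{5.4}
$$

*Then $\mathcal E$ is $(k+1)$-universal on some interval $[0,a]$. If $m_0>0$, it is $k$-universal on some such interval.*

*Proof.* We construct a step function $\sigma$ with values $\pm1$ from left to right, starting with the value $+1$. Set $y_{-1}=0$. For $i=0,\dots,k$:

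- if $m_i=0$, place a jump at $y_i$;
- if $m_i\neq0$ and its sign differs from the current value, place a jump in $(y_{i-1},y_i)$;
- otherwise place no jump.

The number $n$ of jumps is at most $k+1$, and at most $k$ if $m_0>0$.

Let $\mathcal C$ consist of those $g\in\mathcal N_n$ whose interior zeros are exactly the jumps and which satisfy $\sigma g\ge0$. It is nonempty, since it contains $e_1$ times a suitable smooth function that is constant near each endpoint. It is stable under positive scaling and under addition of any $h\in\mathcal D$ with $\sigma h\ge0$. Hence $K=\overline{\ell(\mathcal C)}$ is a closed convex cone that contains $\ell(h)$ for every such $h$.

Take $h=\chi_\epsilon e_1$ in (5.3) and let $\epsilon\to0$. Since $e_1'(0)>0$, this gives $\mathbf d\in K$. Bump functions concentrating at $y_i$ give $m_i\boldsymbol\eta(y_i)\in K$. If $m_i=0$, bumps on the two sides of the jump at $y_i$ give $\pm\boldsymbol\eta(y_i)\in K$.

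By (5.4), each $-m_i\boldsymbol\eta(y_i)$ is a sum of elements of $K$. Thus $K$ contains $\pm\boldsymbol\eta(y_i)$ for every $i$, and $K=\mathbb R^{k+1}$. A dense convex subset of $\mathbb R^{k+1}$ is the whole space, so some $g_0\in\mathcal C$ has $\ell(g_0)=0$. Lemma 5.2(b) completes the proof. $\square$

By Lemma 5.3, points $y_i$ as in Lemma 5.4 exist. This proves Theorem 3.2(i).

### 5.5. Proof of Theorem 3.2(ii)

Here $b=1$ and $k=1$, and $\kappa<0$ by Lemma A.1(a). Choose $h\in\mathcal D$ and points $a<a'<x_0<1$ with the following properties:

- $h=0$ on $[0,a]$, and $h$ is decreasing on $[a,a']$;
- $h<0$ on $(a,x_0)$ and $h>0$ on $(x_0,1)$, with simple zeros at $x_0$ and $1$;
- $\langle h,\theta\rangle=0$.

To construct $h$, join $-e^{-1/(x-a)}$ near $a$ to $e_1$ near $1$ with one simple zero in between. Then add a bump of the appropriate sign in one nodal interval to obtain the last condition.

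Put $u=A^{-1}h\in\mathcal D$ and $\omega=u'\theta-u\theta'=\theta^2(u/\theta)'$. Then $\omega'=-h\theta$ and $\omega(1)=0$, while $\omega(0)=0$ by (2.2). So $\omega$ vanishes on $[0,a]$ and is positive on $(a,1)$, and the same is true of $u$. Integrating twice and using the monotonicity of $h$, we get

$$
0\le u\le C|h|\quad\text{on }[0,a']. \tag{5.5}
$$

Moreover, $A^{-1}u>0$ on $(0,1)$ and $(A^{-1}u)'(0)=\langle u,\theta\rangle>0$. Hence $A^{-1}u(x)\ge c_0x$ on $[0,a']$ for some $c_0>0$.

By (2.5) and the spectral theorem,

$$
g_\tau:=\mathcal E^{-1}u=(p_1\tau h+p_0u)+\tau^{-1}(\kappa A^{-1}u+r_\tau),\qquad\|r_\tau\|_{D(A)}=O(\tau^{-1}).
$$

Let $\tau$ be large. On $[0,a']$, the first bracket is nonpositive by (5.5). Since $|r_\tau(x)|\le Cx/\tau$, the second bracket is at most $\frac12\kappa c_0x$ there. Thus $g_\tau<0$ on $(0,a']$ and $g_\tau'(0)<0$.

On $[a',1]$, we have $g_\tau/\tau\to p_1h$ in $C^1$. So $g_\tau$ has exactly one zero in $[a',1)$, and both this zero and the zero at $1$ are simple.

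Therefore $g_\tau\in\mathcal N_1$. Since $\mathcal Eg_\tau=u$ vanishes on $[0,a]$, Lemma 5.2(a) applies. $\square$

### 5.6. Proof of Theorem 3.2(iii)

Here $b=\alpha$ and $k=2$. By (2.2),

$$
\delta:=\eta_0'(0)=\sum_ne_n'(0)^2f(\tau\lambda_n)>0,\qquad
\Lambda:=\zeta'(0)=\sum_ne_n'(0)^2\,\Xi(\tau\lambda_n).
$$

We first show that $\Lambda>0$ implies $2$-universality. From (5.2) and $A\eta_0=\eta_1$, as $y\downarrow0$,

$$
\eta_1(y)=c+o(1),\qquad\eta_0(y)=\delta y-\tfrac c2y^2+o(y^2),\qquad\zeta(y)=\Lambda y+o(y^2).
$$

Take $y_i=(i+1)\epsilon$ for $i=0,1,2$, with $\epsilon$ small. The rows $(\eta_1(y_i))_i$ and $(\eta_0(y_i)/\epsilon)_i$ tend to $c(1,1,1)$ and $\delta(1,2,3)$. They are therefore independent, and their common kernel is spanned by a vector $\tilde m=(1,-2,1)+o(1)$. Furthermore,

$$
\sum_i\tilde m_i\zeta(y_i)=\sum_i\tilde m_i\Big(\zeta-\frac\Lambda\delta\eta_0\Big)(y_i)=\frac{c\Lambda}{\delta}\epsilon^2+o(\epsilon^2)>0.
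$$

So the vectors $\boldsymbol\eta(y_i)$ form a basis. The last coordinate of (5.4) reads $\sum_im_i\zeta(y_i)=1$, so $m$ is a positive multiple of $\tilde m$. Thus $m_0>0$, and Lemma 5.4 applies.

It remains to determine the sign of $\Lambda$. By (2.1), (2.5) and dominated convergence,

$$
\lim_{\tau\to\infty}\tau^3\Lambda=\frac{\kappa}{p_2}\sum_n\frac{e_n'(0)^2}{\lambda_n^3}.
$$

This is positive for $1/2<\alpha\le4/5$ by Lemma A.1(b).

For small $\tau$, write $\tau^{3/2}\Lambda$ as the integral over $y>0$ of $\tau e_n'(0)^2\,\Xi(\tau\lambda_n)$, where $n=\lceil y/\sqrt\tau\rceil$. For $\tau\le1$, the integrand is bounded in absolute value by $C(1+y)^{-4}$. Hence (2.1) gives

$$
\lim_{\tau\to0}\tau^{3/2}\Lambda=\int_0^\infty2\pi^2y^2\,\Xi(\pi^2y^2)\,dy=\frac1\pi\int_0^\infty\mu^{1/2}\,\Xi(\mu)\,d\mu.
$$

This is positive for $4/5\le\alpha<1$ by Lemma A.1(c). $\square$

## 6. Conclusions

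The best bound on sign changes that is uniform in time is now known for the state equation, and for the adjoint state of a linear RL running cost. The following questions are not settled here.

- For the adjoint state of a terminal cost, that is $b=\alpha$, we do not know the best bound for one sign change when $\alpha>\alpha_*$, or for two sign changes when $\alpha\le1/2$.
- For $\alpha>\alpha_*$, Theorem 3.2(ii) concerns large times. It would be useful to determine all $t$ for which $\mathcal E_1(t)$ preserves one sign change.
- Section 5.2 concerns log-concave densities, which are the Pólya frequency functions of order two. Does averaging $\mathcal T_r$ against a Pólya frequency function of order $n+1$ preserve the bound $S\le n$?

## Appendix A. Sign computations for Section 5

**Lemma A.1.**

*(a) Equation (2.6) has exactly one root $\alpha_*$ in $(2/3,1)$. If $b=1$ and $\alpha_*<\alpha<1$, then $\kappa<0$.*

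*(b) If $b=\alpha$ and $1/2<\alpha\le4/5$, then $\kappa>0$.*

*(c) If $b=\alpha$ and $4/5\le\alpha<1$, then $\int_0^\infty\mu^{1/2}\,\Xi(\mu)\,d\mu>0$.*

*Proof.* Write $\xi=-\cos\pi\alpha\in(0,1)$ and $\Gamma_j=\Gamma(1+j\alpha)$. Put

$$
\rho=\frac{\Gamma_1\Gamma_3}{\Gamma_2^2},\qquad
\rho_1=\frac{\Gamma_1\Gamma_4}{\Gamma_2\Gamma_3},\qquad
\rho_2=\frac{\Gamma_{1/2}\Gamma_2}{\Gamma_1\Gamma_{3/2}},\qquad
\rho_3=\frac{\Gamma_1\Gamma_{5/2}}{\Gamma_{3/2}\Gamma_2}.
$$

If $i+l=j+j'$, Euler's product formula gives

$$
\frac{\Gamma_i\Gamma_l}{\Gamma_j\Gamma_{j'}}=\prod_{n\ge1}\Big(1+\frac{(jj'-il)\alpha^2}{(n+i\alpha)(n+l\alpha)}\Big).
$$

So all four ratios exceed $1$ and increase with $\alpha$. Evaluating at $\alpha=1$, and comparing the products for $\rho_1$ and $\rho^2$ factor by factor, we obtain

$$
\rho<\tfrac32,\qquad\rho_2<\tfrac43,\qquad\rho_3<\tfrac54,\qquad\rho_1\le\rho^2. \tag{A.1}
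$$

(a) Let $c_j=1/\Gamma(1-j\alpha)=\Gamma_j\sin(\pi j\alpha)/(\pi j\alpha)$. Inverting (2.4) gives $\kappa=(c_2^2-c_1c_3)/c_1^3$, which is a positive multiple of

$$
3-(4-\xi^{-2})\rho.
$$

On $(2/3,1)$, the product $(4-\xi^{-2})\rho$ increases strictly from $0$ to $9/2$. Since (2.6) says that $\kappa=0$, this proves (a).

(b) For $b=\alpha$, the reflection formula turns (2.4) into $f(\mu)\sim\frac{\sin\pi\alpha}{\pi}\sum_{j\ge0}d_j\mu^{-j-2}$, where

$$
d_0=\Gamma_1,\qquad d_1=2\xi\Gamma_2,\qquad d_2=(4\xi^2-1)\Gamma_3,\qquad d_3=4\xi(2\xi^2-1)\Gamma_4.
$$

Put $\gamma=2\xi^2-1=\cos2\pi\alpha$. Then $\kappa$ is a positive multiple of

$$
2d_0d_1d_2-d_1^3-d_0^2d_3=4\xi\,\Gamma_1\Gamma_2\Gamma_3\Big[(1+\gamma)\Big(1-\frac1\rho\Big)-\gamma(\rho_1-1)\Big].
$$

For $1/2<\alpha\le4/5$ we have $-1<\gamma<1/3$. If $\gamma\le0$, the bracket is positive. If $\gamma>0$, then by (A.1) it is at least

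$$
\frac{\rho-1}{\rho}\big(1+\gamma-\gamma\rho(\rho+1)\big)\ge\frac{\rho-1}{\rho}\Big(1-\frac{11}4\gamma\Big)>0.
$$

(c) For $0<\operatorname{Re}s<1$, the Mellin transform of $f$ is [6]

$$
\hat f(s)=\int_0^\infty\mu^{s-1}f(\mu)\,d\mu=\frac{\pi}{\sin(\pi s)\,\Gamma(\alpha-\alpha s)}.
$$

Let $f_j$ be the coefficients in (2.4). For noninteger $s$ with $0<\operatorname{Re}s<N$, the analytic continuation of $\hat f$ is

$$
\hat f(s)=\lim_{L\to\infty}\Big(\int_0^L\mu^{s-1}f(\mu)\,d\mu-\sum_{j\le N}\frac{f_jL^{s-j}}{s-j}\Big).
$$

Apply this at $s=\frac32,\frac52,\frac72$. It shows that $\int_0^L\mu^{1/2}\,\Xi\,d\mu$ equals $-\sum_jp_j\hat f(j+\frac32)$, plus a finite combination of half-integer powers of $L$, plus $o(1)$. The integral converges by (2.5), so the positive powers cancel. Hence

$$
\int_0^\infty\mu^{1/2}\,\Xi(\mu)\,d\mu=-\sum_{j=0}^2p_j\,\hat f\big(j+\tfrac32\big).
$$

The vector $(p_0,p_1,p_2)$ is a positive multiple of $(d_1^2-d_0d_2,\,-d_0d_1,\,d_0^2)$. The reflection formula gives

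$$
\big(\hat f(\tfrac32),\hat f(\tfrac52),\hat f(\tfrac72)\big)=\sin\tfrac{\pi\alpha}2\,\Big(\Gamma_{1/2},\ (2\xi-1)\Gamma_{3/2},\ (4\xi^2-2\xi-1)\Gamma_{5/2}\Big).
$$

After division by $\Gamma_1\Gamma_{3/2}\Gamma_2$, the integral is therefore a positive multiple of

$$
B=1-\rho_2\big[1-(4\xi^2-1)(\rho-1)\big]-(4\xi^2-2\xi-1)(\rho_3-1).
$$

For $\alpha\ge4/5$ we have $\xi\ge\cos(\pi/5)$, so $4\xi^2-1>3/2$ and $0\le4\xi^2-2\xi-1\le1$. By monotonicity,

$$
\rho\ge\frac{\Gamma(1.8)\,\Gamma(3.4)}{\Gamma(2.6)^2}=1.358\ldots>\frac43.
$$

The square bracket in $B$ is thus less than $1/2$. By (A.1), $B>1-\frac23-\frac14>0$. $\square$
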